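# Unbatching Transductive Robust Learners: A Lossless Reduction to Inductive Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transductive robust learner sees a whole batch of adversarially perturbed test instances before it labels any of them. Montasser, Hanneke, and Srebro (2022) observed that the classical conversion of transductive learners to inductive ones fails in this setting, and left open whether transduction makes robust learning inherently easier. We show that, statistically, it does not. Any binary transductive learner with $n$ training and $m$ test examples yields an inductive learner with $n+m-1$ examples whose expected robust risk is *no larger*, for every perturbation set and every distribution. With $K$ labels the risk grows by a factor of at most $2-2/K$. Both this factor and the sample size are optimal. In contrast, transduction can be far more powerful when the training data is also perturbed or, assuming one-way permutations, when learners must run in polynomial time.

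**Keywords:** Adversarially Robust Learning, Transductive Learning, Selective Classification

## 1 Introduction

We study classification against an adversary who may replace a test instance $x\in\mathcal X$ by any element of a perturbation set $\mathcal U(x)\subseteq\mathcal X$. An *inductive* learner commits to a predictor $h$ before the attack, and is judged by its *robust risk*

$$\mathrm R_{\mathcal U}(h;D)=\Pr_{(x,y)\sim D}\left[\exists z\in\mathcal U(x):h(z)\neq y\right].\tag{1}$$

Test instances often arrive in batches. A *transductive* learner inspects the entire perturbed batch first. This seems to weaken the adversary, since an attack on one instance may expose the attacks on the others.

Without perturbations, a transductive learner is easily made inductive: hide the test instance in a batch of held-out training instances. Montasser, Hanneke, and Srebro (2022a, Sections 1 and 4) explained why this fails under attack. The inductive adversary concentrates on the one position that is scored. A transductive guarantee only says that no single attack corrupts many positions *at once*, so every position may be vulnerable to some attack. They left the following question open:

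> *Is transductive robust learning inherently easier than inductive robust learning, or can transductive guarantees be carried over to the inductive setting?*

We answer it with a black-box reduction that carries over every bound on the expected robust risk. The reduction has parallels in the work of Blum, Montasser, Shakhnarovich, and Zhang (2022) on boosting barely robust learners. They handle robustness to $\mathcal U$ through the set $\mathcal U^{-1}(\mathcal U)(x)$ of natural instances that share a perturbation with $x$. They *expand* the robust region of a predictor along this relation, and they *cascade* selective classifiers that abstain where they cannot be trusted. We apply an infimum convolution along the same relation to the loss of a whole batch, one position at a time. The increments define a selective classifier whose risk is at most that of the transductive learner.

### 1.1 Main Contributions

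The right inductive counterpart of a transductive learner turns out to be a classifier that may abstain, by predicting $\perp$, at half the cost of a mistake. Let $\ell(a,y)$ be $0$ if $a=y$, $\frac12$ if $a=\perp$, and $1$ otherwise. We extend (1) to selective classifiers by $\mathrm R_{\mathcal U}(h;D)=\mathbb E_{(x,y)\sim D}\sup_{z\in\mathcal U(x)}\ell(h(z),y)$.

**Definition 1 (Transductive Robust Learner).** A transductive learner is a possibly randomized map $\mathbb A:(\mathcal X\times\mathcal Y)^n\times\mathcal X^m\to(\mathcal Y\cup\{\perp\})^m$. Given a training sample $S$, its loss on a batch $T=((x_i,y_i))_{i=1}^m$ is

$$L_S(T)=\sup_{z_1\in\mathcal U(x_1),\dots,z_m\in\mathcal U(x_m)}\ \mathbb E_{\mathbb A}\sum_{i=1}^m\ell\big(\mathbb A(S,z_1,\dots,z_m)_i,\,y_i\big).\tag{2}$$

Its *transductive robust risk* is $\mathrm{TR}^{n,m}(\mathbb A;D)=\frac1m\mathbb E_{S\sim D^n,\,T\sim D^m}L_S(T)$.

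For deterministic learners that never abstain, this is the definition of Montasser et al. (2022a). Allowing abstention, and coins hidden from the adversary, only strengthens our reduction, which we call UnBatch.

**Theorem 1.** *For any $\mathcal U$, any label space, and any transductive learner $\mathbb A$, UnBatch uses $n+m-1$ examples and constructs a selective classifier $G$ with $\mathbb E\,\mathrm R_{\mathcal U}(G;D)\le\mathrm{TR}^{n,m}(\mathbb A;D)$ for every distribution $D$.*

No hypothesis class or realizability assumption is involved. Cascading $G$ with a random constant label removes the abstentions.

**Corollary 2.** *With $K$ labels, UnBatch outputs a predictor $\hat h:\mathcal X\to\mathcal Y$ with $\mathbb E\,\mathrm R_{\mathcal U}(\hat h;D)\le(2-\frac2K)\,\mathrm{TR}^{n,m}(\mathbb A;D)$ for every $D$. For binary labels nothing is lost.*

The multiclass factor cannot be improved, however many examples the inductive learner receives.

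**Theorem 9.** *For every finite $K\geq2$ there is a class on which transductive learners with $m=2$ achieve realizable risk $\frac12+\frac1{2(n+1)}$, while every non-abstaining inductive learner has worst-case realizable risk at least $1-\frac1K$ at every sample size.*

The count $n+m-1$ is also optimal (Proposition 13). To state the resulting equivalence, fix a family $\mathcal P$ of distributions and a benchmark $b:\mathcal P\to[0,1]$, such as zero or the best robust risk in a class. Let $\mathsf I_N$ and $\mathsf T_{n,m}$ be the minimax expected risk in excess of $b$ over $\mathcal P$, for non-abstaining inductive and transductive learners respectively.

**Corollary I.** *For binary labels and any $\mathcal U,\mathcal P,b$,*

$$\mathsf I_{n+m-1}\le\mathsf T_{n,m}\le\mathsf I_n.$$

*For any label space, a class is transductively robustly learnable with respect to $\mathcal U$ if and only if it is inductively robustly learnable with respect to $\mathcal U$.*

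In each statement, one direction is Corollary 2. The other follows by applying an inductive predictor to each test instance separately.

Montasser, Hanneke, and Srebro (2022b) showed that a binary class $\mathcal H$ is inductively robustly learnable exactly when a dimension $\mathfrak D_{\mathcal U}(\mathcal H)$ is finite. By Corollary I, the same dimension characterizes transductive robust learnability.

**Landscape of Transductive Robustness.** UnBatch needs clean training data and is not computationally efficient. Both restrictions are unavoidable. If the training instances are also perturbed, some binary class is transductively learnable although no inductive learner beats random guessing (Theorem 10). If one-way permutations exist, the same gap holds between polynomial-time learners on clean training data (Theorem 11).

**Extra Features.** A transductive learner whose realizable risk is bounded below $\frac12$ can be boosted to a strong inductive learner, for any label space (Corollary 3). The additional examples can be unlabeled, at a cost proportional to the natural error of $\mathbb A$ (Theorem 7). For binary labels the reduction remains lossless when rejecting a perturbed instance is free (Theorem 8).

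### 1.2 Related Work

Montasser, Hanneke, and Srebro (2019) proved that VC classes are inductively robustly learnable, with a bound that can be exponential in the VC dimension. Montasser et al. (2022a) gave a transductive learner with linear dependence, which competes with the best robust risk against $\mathcal U^{-1}(\mathcal U)$. Recently, Montasser (2026) and Hanneke and Shaeiri (2026) obtained inductive bounds that are linear in the VC dimension and optimal in the worst case over $\mathcal U$. Those results do not compare the two models for a particular perturbation set, for classes of infinite VC dimension, or for restricted families of distributions such as those of Schmidt et al. (2018). Our comparison holds distribution by distribution, so it covers all of these.

Chen et al. (2022) study attacks on transductive defenses. Palumbo et al. (2024) combine transduction with rejection, using a construction of Tramèr (2022), and obtain better guarantees than were known for either alone. Theorem 8 shows that, in their model, rejection alone matches any such bound on expected risk given $m-1$ more examples. Goldwasser et al. (2020) also combine the two, but score a prediction against the true label of the *perturbed* instance. Our results do not address that model.

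Several of our tools have earlier sources.

- Expansion along $\mathcal U^{-1}(\mathcal U)$, selective prediction by agreement over $\mathcal U^{-1}(z)$, and the cascade have counterparts in Blum et al. (2022).
- The loss $\ell$ is a case of Chow's (1970) rejection loss.
- Conflict graphs and their vertex covers or packings appear in robust classification in Feige, Mansour, and Schapire (2015) and Bhagoji et al. (2021).
- Threshold rounding of fractional covers is classical. The factor $2-2/K$ for $K$-colorable graphs is due to Hochbaum (1983).
- Taking an infimum convolution one coordinate at a time is familiar from concentration of measure (Maurey, 1991; Talagrand, 1995).

The main new step is Lemma 5, which splits a worst-case batch loss into leave-one-out fractional covers without increasing its total.

## 2 Preliminaries

Let $V=\mathcal X\times\mathcal Y$ be the set of examples and $K=|\mathcal Y|\ge2$. Put $\kappa=2-2/K$, with $\kappa=2$ if $K$ is infinite. We take $n,m\ge1$ and assume $x\in\mathcal U(x)$, although Theorem 1 only needs $\mathcal U(x)\neq\emptyset$. To avoid measurability questions we take $\mathcal X$ and $\mathcal Y$ countable. The proofs apply unchanged to general spaces whenever the functions involved are measurable.

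Write $\mathcal U^{-1}(z)=\{x:z\in\mathcal U(x)\}$ and

$$\mathcal U^{-1}(\mathcal U)(x)=\{x':\mathcal U(x)\cap\mathcal U(x')\ne\emptyset\}.$$

An inductive learner $\mathbb B$ maps $N$ examples to a predictor. Its risk $\mathrm{IR}^N(\mathbb B;D)$ is the expected robust risk of that predictor, over the sample and the learner's coins. In particular, the adversary sees these coins.

A distribution $D$ is *realizable* by $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ if $\mathrm R_{\mathcal U}(h;D)=0$ for some $h\in\mathcal H$. The class is inductively (transductively) *robustly learnable* if, for each $\epsilon>0$, some non-abstaining inductive (transductive) learner with finite sample sizes has risk at most $\epsilon$ on all realizable distributions.

**Definition 2 (Conflicts and Covers).** Examples $v=(x,y)$ and $v'=(x',y')$ *conflict*, written $v\bowtie v'$, if $y\ne y'$ and $x'\in\mathcal U^{-1}(\mathcal U)(x)$. Batches $T,T'\in V^m$ are *confusable* if at every position $i$ either $T_i=T'_i$ or $T_i\bowtie T'_i$. We write $d(T,T')$ for the number of positions where they differ. A *fractional cover* is a function $c:V\to[0,\infty)$ with $c(v)+c(v')\ge1$ whenever $v\bowtie v'$.

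For $S'\in V^{m-1}$, let $S'\oplus_jv$ be the batch obtained by inserting $v$ at position $j$.

## 3 Converting a Transductive Robust Learner to an Inductive Robust Learner

This section describes UnBatch and proves its guarantees. The algorithm accesses $\mathbb A$ only through the batch loss (2).

---

**Algorithm 1: UnBatch**

**Input:** Samples $S\in V^n$ and $S'\in V^{m-1}$, and a black-box transductive learner $\mathbb A$.

1. For $0\le j\le m$ and $T\in V^m$, define the $j$-th *expansion* of $L=L_S$:
$$F_j(T)=\inf\big\{L(T')-d(T,T'):\ T'\text{ is confusable with }T,\ \ T'_i=T_i\text{ for all }i>j\big\}.\tag{3}$$
2. For $1\le j\le m$ let $c_j=\frac12(F_{j-1}-F_j)$. For $v\in V$ let $c(v)=\frac1m\sum_{j=1}^mc_j(S'\oplus_jv)$.
3. Draw $\theta$ uniformly from $(0,\frac12]$, and define the selective classifier
$$G(z)=G_{c,\theta}(z)=\begin{cases}y,&\text{if }c(x,y)<\theta\text{ for some }x\in\mathcal U^{-1}(z),\\ \perp,&\text{if there is no such label }y.\end{cases}\tag{4}$$
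4. Draw $y^\circ$ uniformly from $\mathcal Y$. If $\mathcal Y$ is infinite, take any fixed label.

**Output:** The cascade $\hat h$, with $\hat h(z)=G(z)$ if $G(z)\ne\perp$ and $\hat h(z)=y^\circ$ otherwise.

---

**Theorem 1.** *For any $\mathcal U$, any transductive learner $\mathbb A$, and any distribution $D$, the selective classifier that UnBatch constructs from $(S,S')\sim D^{n+m-1}$ satisfies*

$$\mathbb E\,\mathrm R_{\mathcal U}(G;D)\le\mathrm{TR}^{n,m}(\mathbb A;D).$$

**Corollary 2.** *Under the same conditions, $\mathbb E\,\mathrm R_{\mathcal U}(\hat h;D)\le\kappa\,\mathrm{TR}^{n,m}(\mathbb A;D)$. Fixing $\theta=\frac12$ and any $y^\circ$ gives a deterministic learner with factor $2$ in place of $\kappa$.*

In the realizable case the functions $c$ can be boosted before they are rounded. This gives the next result, proved in Appendix A.

**Corollary 3.** *Let $\mathcal Y$ be arbitrary and $\gamma>0$. Suppose $\mathrm{TR}^{n,m}(\mathbb A;D)\le\frac12-\gamma$ for all $D$ realizable by $\mathcal H$. Then on every such $D$, an inductive learner achieves robust risk at most $\epsilon$ with probability at least $1-\delta$, from a sample of size*

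$$O\left(\frac{n+m}{\gamma^2\epsilon}\log^2\frac{n+m}{\gamma\epsilon}+\frac{\log(1/\delta)}{\epsilon}\right).$$

**High-level Strategy.** A predictor can be robustly correct on a set of examples exactly when no two of them conflict. An inductive learner must therefore choose a conflict-free set of large mass. A transductive learner makes no such choice, but its loss obeys a related constraint: two confusable batches can be perturbed to the same input, so together they pay for every position at which they differ (Lemma 4).

We want to divide the loss $L(T)$ among the $m$ positions so that each conflict is paid for at its own position. Charging a position for its own worst attack may cost far more than $L(T)$ in total. Instead, we let the positions move along $\mathcal U^{-1}(\mathcal U)$ one after another, and charge position $j$ for the resulting drop in (3). The charges telescope (Lemma 5). We then trust the examples with a small charge and abstain elsewhere (Lemma 6).

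**Lemma 4.** *For every $S$ and all confusable $T,T'$, we have $L_S(T)+L_S(T')\ge d(T,T')$.*

**Proof.** Write $T_i=(x_i,y_i)$ and $T'_i=(x'_i,y'_i)$. By confusability, we can pick $z_i\in\mathcal U(x_i)\cap\mathcal U(x'_i)$ for every $i$. This one attack is admissible in (2) for both batches. At a position where they differ, $y_i\ne y'_i$. Hence $\ell(a,y_i)+\ell(a,y'_i)\ge1$ for every $a\in\mathcal Y\cup\{\perp\}$. The other positions contribute nonnegative amounts. Summing over positions and averaging over the coins of $\mathbb A$ gives the claim. ∎

The next lemma is the core of the reduction. We state it for a general relation because Section 3.2 uses a different one.

**Lemma 5 (Sequential Expansion).** *Let $\bowtie$ be any symmetric, irreflexive relation on $V$. Let $L:V^m\to[0,\infty)$ satisfy $L(T)+L(T')\ge d(T,T')$ for all confusable $T,T'$. Define $F_j$ by (3), and let $c_j=\frac12(F_{j-1}-F_j)$. Then:*

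*(i) $c_j\ge0$, and $\sum_{j=1}^mc_j(T)\le L(T)$ for every $T$.*

*(ii) For every $j$ and every $S'\in V^{m-1}$, the function $v\mapsto c_j(S'\oplus_jv)$ is a fractional cover.*

**Proof.** For $j=0$ the only admissible batch in (3) is $T$, and the admissible set grows with $j$. By hypothesis, every admissible $T'$ has $L(T')-d(T,T')\ge-L(T)$. Therefore

$$L(T)=F_0(T)\ge F_1(T)\ge\dots\ge F_m(T)\ge-L(T).$$

So all $F_j$ are finite, $c_j\ge0$, and $\sum_jc_j(T)=\frac12(F_0(T)-F_m(T))\le L(T)$. This proves (i).

For (ii), let $v\bowtie\tilde v$, and put $T=S'\oplus_jv$ and $\tilde T=S'\oplus_j\tilde v$. Let $T'$ be admissible for $F_{j-1}(\tilde T)$. Then:

- for $i<j$, the example $T'_i$ equals or conflicts with $\tilde T_i=T_i$;
- at position $j$, the example $T'_j=\tilde v$ conflicts with $T_j=v$;
- for $i>j$, we have $T'_i=T_i$.

Thus $T'$ is admissible for $F_j(T)$, and $d(T,T')=d(\tilde T,T')+1$. Taking the infimum over $T'$, and then exchanging the roles of $v$ and $\tilde v$, gives

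$$F_j(T)\le F_{j-1}(\tilde T)-1\qquad\text{and}\qquad F_j(\tilde T)\le F_{j-1}(T)-1.$$

Adding these inequalities yields $2c_j(T)+2c_j(\tilde T)\ge2$. ∎

To see the link with Blum et al. (2022), take $m=1$ and a fixed predictor $h:\mathcal X\to\mathcal Y$. Then $F_1(x,y)=-1$ exactly when $x$ lies in the $\mathcal U^{-1}(\mathcal U)$-expansion of the region where $h$ robustly predicts a label other than $y$. They use these expanded regions to derive barely robust learners from strongly robust ones.

**Lemma 6.** *Let $c$ be a fractional cover and $\theta\in(0,\frac12]$. Then $G_{c,\theta}$ is well defined, and every $v=(x,y)$ satisfies*

$$\sup_{z\in\mathcal U(x)}\ell(G_{c,\theta}(z),y)\le\tfrac12\mathbf 1[c(v)\ge\theta]+\tfrac12\mathbf 1[c(v)>1-\theta].\tag{5}$$

*For $\theta$ uniform on $(0,\frac12]$, the right side has expectation $\min\{c(v),1\}$.*

**Proof.** Suppose two different labels qualify at some $z$ in (4). Their witnesses share the perturbation $z$, so they conflict. Their $c$-values sum to less than $2\theta\le1$, which is impossible. Hence $G=G_{c,\theta}$ is well defined.

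If $c(v)<\theta$, then $v$ itself is a witness at every $z\in\mathcal U(x)$, and the left side of (5) is $0$.

If $\theta\le c(v)\le1-\theta$, suppose $G(z)=y'\notin\{y,\perp\}$ for some $z\in\mathcal U(x)$. The witness $v'$ conflicts with $v$, yet $c(v)+c(v')<1$. This is impossible, so the left side is at most $\frac12$.

If $c(v)>1-\theta$, the right side is $1$ and there is nothing to prove.

Finally, the two indicators have expectations $(2c(v),0)$ when $c(v)\le\frac12$, $(1,2c(v)-1)$ when $\frac12\le c(v)\le1$, and $(1,1)$ when $c(v)\ge1$. ∎

The three lemmas combine as follows.

**Proof of Theorem 1.** Fix $S$.

*A Fractional Cover.* By Lemma 4, Lemma 5 applies to $L_S$. By part (ii), the function $c$ of Step 2 is an average of fractional covers, so it is a fractional cover.

*Its Expected Mass.* Let $S'\sim D^{m-1}$ and $v\sim D$ be independent. For each $j$, the batch $S'\oplus_jv$ has law $D^m$. By part (i),

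$$\mathbb E_{S',v}\,c(v)=\frac1m\,\mathbb E_{T\sim D^m}\sum_{j=1}^mc_j(T)\le\frac1m\,\mathbb E_{T\sim D^m}L_S(T).\tag{6}$$

*The Robust Risk.* Lemma 6 and (6) give

$$\mathbb E_{S',\theta}\,\mathrm R_{\mathcal U}(G;D)\le\frac1m\,\mathbb E_{T\sim D^m}L_S(T).\tag{7}$$

This holds for every $S$ and every $D$. Averaging over $S\sim D^n$ completes the proof. ∎

**Proof of Corollary 2.** Fix $G$ and $(x,y)$, and let $\lambda=\sup_{z\in\mathcal U(x)}\ell(G(z),y)\in\{0,\frac12,1\}$. If $\lambda=0$, the cascade is correct on all of $\mathcal U(x)$. If $\lambda=\frac12$, it is correct on all of $\mathcal U(x)$ whenever $y^\circ=y$, so it fails with probability at most $1-1/K=\kappa/2$. If $\lambda=1$, it fails with probability at most $1\le\kappa$. Hence

$$\mathbb E_{y^\circ}\,\mathrm R_{\mathcal U}(\hat h;D)\le\kappa\,\mathrm R_{\mathcal U}(G;D),\tag{8}$$

and Theorem 1 gives the first claim. With $\theta=\frac12$, the robust loss of $\hat h$ on $v$ is at most $\mathbf 1[c(v)\ge\frac12]\le2c(v)$, and (6) gives the second. ∎

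### 3.1 Unbatching with Unlabeled Data

The transductive learner never sees the labels of its batch, whereas UnBatch uses the labels of $S'$. They can be replaced by pseudo-labels when $\mathbb A$ is accurate in the absence of an attack. Let $\epsilon_0$ be the transductive risk of $\mathbb A$ on $D$ when the batch is left unperturbed. Note that $\epsilon_0\le\mathrm{TR}^{n,m}(\mathbb A;D)$.

**Theorem 7.** *Let $\mathbb A$ be a non-abstaining transductive learner. There is an inductive learner using $n$ labeled and $2(m-1)$ unlabeled examples whose output satisfies, for every $D$,*

$$\mathbb E\,\mathrm R_{\mathcal U}(\hat h;D)\le\kappa\,\mathrm{TR}^{n,m}(\mathbb A;D)+(\kappa+1)\,\epsilon_0.$$

**Proof.** *Pseudo-labels.* We first apply the classical non-robust reduction. Draw $S\sim D^n$, a list of $m-1$ unlabeled instances, a uniform position $J\in[m]$, and the coins of $\mathbb A$. Let $f(x)$ be the prediction of $\mathbb A$ at position $J$ when $x$ is inserted there. Then $e(f)=\Pr_D[f(x)\ne y]$ has expectation $\epsilon_0$. Label the other $m-1$ instances with $f$ to form $S'$, and run UnBatch on $(S,S')$.

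*Analysis.* Condition on $S$ and $f$, and let $D_f$ be the law of $(x,f(x))$. Then $S'\sim D_f^{m-1}$. Applying (7) and (8) to $D_f$ gives

$$\mathbb E\,\mathrm R_{\mathcal U}(\hat h;D_f)\le\frac\kappa m\,\mathbb E_{T\sim D_f^m}L_S(T)\le\frac\kappa m\,\mathbb E_{T\sim D^m}L_S(T)+\kappa\,e(f).$$

The second inequality holds because changing one label in a batch changes $L_S$ by at most $1$. Also, $\mathrm R_{\mathcal U}(\hat h;D)\le\mathrm R_{\mathcal U}(\hat h;D_f)+e(f)$. Averaging over $S$ and $f$ proves the theorem. ∎

### 3.2 Unbatching with Rejection

In the model of Palumbo et al. (2024), rejecting a perturbed instance is free, and rejecting a natural one is a mistake. When $(x,y)$ is presented as $z$, the prediction $a$ costs $\mathbf 1[a\ne y]$ if $z=x$, and $\mathbf 1[a\notin\{y,\perp\}]$ if $z\ne x$. Let $\mathrm{TR}^{n,m}_{\rm rej}$ be defined as in Definition 1 with this loss. The corresponding inductive risk is

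$$\mathrm R^{\rm rej}_{\mathcal U}(h;D)=\Pr_{(x,y)\sim D}\big[h(x)\ne y\ \text{ or }\ \exists z\in\mathcal U(x):h(z)\notin\{y,\perp\}\big].$$

**Theorem 8.** *For any transductive learner $\mathbb A$, there is an inductive learner using $n+m-1$ examples whose output $h$ satisfies $\mathbb E\,\mathrm R^{\rm rej}_{\mathcal U}(h;D)\le\kappa\,\mathrm{TR}^{n,m}_{\rm rej}(\mathbb A;D)$ for every $D$.*

**Proof.** In this proof, let $(x,y)\bowtie(x',y')$ mean that $y\ne y'$ and that $x'\in\mathcal U(x)$ or $x\in\mathcal U(x')$. Take a conflicting pair with, say, $x'\in\mathcal U(x)$. Both examples can be presented as $z=x'$. Predicting $y'$ there costs $1$ for $(x,y)$. Any other prediction, including $\perp$, costs $1$ for $(x',y')$. The proof of Lemma 4 therefore applies to the new loss and relation. As in (6), Steps 1 and 2 produce a fractional cover $c$ with $\mathbb E\,c(v)\le\mathrm{TR}^{n,m}_{\rm rej}(\mathbb A;D)$.

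Draw $\theta$ and $y^\circ$ as before, and let

$$C=\{v:c(v)<\theta\}\cup\{(x,y^\circ):c(x,y^\circ)\le1-\theta\}.$$

Two members of $C$ either have $c$-values summing to less than $1$ or both have label $y^\circ$. So $C$ is conflict-free.

Set $h(z)=y$ if $(z,y)\in C$, and $h(z)=\perp$ if there is no such $y$. This is well defined, since $(z,y)\bowtie(z,y')$ for $y\ne y'$. If $(x,y)\in C$, then $h(x)=y$, and conflict-freeness gives $h(z)\in\{y,\perp\}$ for all $z\in\mathcal U(x)$. Thus $h$ incurs loss only outside $C$. By the last claim of Lemma 6 and $1/K\le1-1/K$, every $v$ satisfies

$$\Pr[v\notin C]\le\Big(1-\frac1K\Big)\Pr[c(v)\ge\theta]+\frac1K\Pr[c(v)>1-\theta]\le\kappa\,c(v).$$

Taking expectations proves the theorem. ∎

## 4 The Limits of Unbatching

Section 3 leaves three places where transduction could still help: multiclass problems, perturbed training data, and running time. We show that it helps in each. All learners in this section are non-abstaining, and the transductive ones are deterministic.

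### 4.1 The Necessity of the Multiclass Factor

**Theorem 9.** *For every finite $K\ge2$ there are $\mathcal X$, $\mathcal U$, and $\mathcal H\subseteq[K]^{\mathcal X}$ such that:*

*(i) For every $n$, some transductive learner has $\mathrm{TR}^{n,2}(\mathbb A;D)\le\frac12+\frac1{2(n+1)}$ on all realizable $D$.*

*(ii) For every $N$ and every inductive learner $\mathbb B$, the supremum of $\mathrm{IR}^N(\mathbb B;D)$ over realizable $D$ is at least $1-\frac1K$.*

Letting $n\to\infty$ shows that $\kappa$ is optimal in Corollary 2. It also shows that the threshold $\frac12$ in Corollary 3 cannot be raised.

As in Theorem 8 of Blum et al. (2022), natural instances will display their labels and perturbations will hide them. In addition, every two instances will hold additive shares of the outer product of their labels, as in the correlations of Popescu and Rohrlich (1994). One perturbed instance can then reveal nothing, while any two with different indices allow at least one correct prediction.

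**Proof.** *Construction.* Let $e_1,\dots,e_K$ be the standard basis of $\mathbb F_2^K$. All matrices below lie in $\mathbb F_2^{K\times K}$. For every $k\ge2$ and every *index* $i\in[k]$, the space $\mathcal X$ contains:

- natural instances $(k,i,a,t)$, where $a\in[K]$ and $t=(t_j)_{j\in[k]\setminus\{i\}}$ is a list of matrices;
- masked instances $\langle k,i,b,u\rangle$, where $b=(b_j)_{j\ne i}$ is a list of labels and $u=(u_j)_{j\ne i}$ is a list of matrices.

For a masked $z$ put $\mathcal U(z)=\mathcal X$. For a natural $x=(k,i,a,t)$ put

$$\mathcal U(x)=\{x\}\cup\Big\{\big\langle k,i,b,(t_j+e_ae_{b_j}^\top)_{j\ne i}\big\rangle:\ b\in[K]^{[k]\setminus\{i\}}\Big\}.$$

A *configuration* $\omega$ of size $k$ consists of labels $y_1,\dots,y_k$ and matrices $(t_{ij})_{i\ne j}$ such that

$$t_{ij}+t_{ji}^\top=e_{y_i}e_{y_j}^\top\qquad\text{for all }i\ne j.\tag{9}$$

The constraints for $(i,j)$ and $(j,i)$ are transposes of each other. Let $x_i(\omega)=(k,i,y_i,(t_{ij})_{j\ne i})$.

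The sets $\mathcal U(x_i(\omega))$ are disjoint. Let $h_\omega$ equal $y_i$ on the $i$-th of them, and $1$ on all other masked instances. On each remaining natural instance $x$, let $h_\omega(x)$ differ from the value of $h_\omega$ at some masked member of $\mathcal U(x)$. Then $h_\omega$ is not constant, and it is constant on $\mathcal U(x)$ only when $x$ is one of the $x_i(\omega)$.

Let $\mathcal H$ consist of all the $h_\omega$. The realizable distributions are exactly those supported on $\{(x_i(\omega),y_i):i\in[k]\}$ for some $\omega$.

*The Transductive Learner.* If a test instance is natural, or its index occurs in $S$, the learner knows its label and predicts it. Suppose this applies to neither test instance, and they are $\langle k,i,b,u\rangle$ and $\langle k,j,b',u'\rangle$ with $i\ne j$. Put $\alpha=b'_i$ and $\beta=b_j$. The learner computes

$$Q=u_j+(u'_i)^\top+e_\alpha e_\beta^\top.$$

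By (9),

$$Q=e_{y_i}e_{y_j}^\top+e_{y_i}e_\beta^\top+e_\alpha e_{y_j}^\top+e_\alpha e_\beta^\top=(e_{y_i}+e_\alpha)(e_{y_j}+e_\beta)^\top.$$

If $Q=0$, then $y_i=\alpha$ or $y_j=\beta$, and the learner predicts $(\alpha,\beta)$. If $Q\ne0$, its nonzero rows are $\{y_i,\alpha\}$ and its nonzero columns are $\{y_j,\beta\}$, so the learner recovers both labels. Any prediction not specified above is arbitrary.

Two mistakes are thus possible only if both test examples have the same index and that index is absent from $S$. If index $i$ has mass $p_i$, this event has probability

$$\sum_ip_i^2(1-p_i)^n\le\frac1{n+1},\tag{10}$$

because $(n+1)p(1-p)^n\le1$ for $p\in[0,1]$. This proves (i).

*The Inductive Lower Bound.* Fix $k$, draw a configuration $\omega$ of size $k$ uniformly, and let $D_\omega$ be uniform on its $k$ examples. The indices of the training and test examples are independent of $\omega$. With probability $(1-1/k)^N$, the test index $i$ is not a training index.

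Condition on such a choice of indices and on $(x_j(\omega))_{j\ne i}$. This fixes the training sample. Each value of $y_i$ extends the conditioned data to exactly one configuration, since (9) then determines every $t_{ij}$. So $y_i$ is still uniform on $[K]$.

The adversary masks $x_i(\omega)$ with $b=(y_j)_{j\ne i}$. By (9), the result is $\langle k,i,(y_j)_{j\ne i},(t_{ji}^\top)_{j\ne i}\rangle$, which is fixed by the conditioning. The prediction on it is therefore wrong with probability $1-1/K$. Hence

$$\mathbb E_\omega\,\mathrm{IR}^N(\mathbb B;D_\omega)\ge(1-1/K)(1-1/k)^N.$$

Letting $k\to\infty$ proves (ii). ∎

### 4.2 The Necessity of Clean Training Data and of Inefficiency

Montasser et al. (2022a) also let the adversary replace each *training* instance $x$ by a member of $\mathcal U(x)$, leaving its label intact. In that model, risks are defined with an additional supremum over these replacements, taken after the sample is drawn.

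**Theorem 10.** *There are a binary class $\mathcal H$ and a perturbation set $\mathcal U$ with the following properties when training instances are perturbed. For all $n,m$, some transductive learner has risk at most $\sqrt{\frac1m+\frac1{n+1}}$ on every realizable distribution. Every inductive learner has worst-case realizable risk at least $\frac12$ at every sample size.*

**Theorem 11.** *Suppose there are one-way permutations secure against polynomial-size circuits. Then there is a sequence of binary problems $(\mathcal H_\lambda,\mathcal U_\lambda)$, with instances of length $\mathrm{poly}(\lambda)$ and clean training data, such that:*

*(i) A transductive learner running in time $\mathrm{poly}(\lambda,n,m)$ has risk at most $\sqrt{\frac1m+\frac1{n+1}}$ on every realizable distribution.*

*(ii) Every inductive learner that runs in time $\mathrm{poly}(\lambda)$ and outputs a circuit has worst-case realizable risk at least $\frac12-\lambda^{-\omega(1)}$.*

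Computational barriers to robust learning were first studied by Bubeck et al. (2019) and Degwekar, Nakkiran, and Vaikuntanathan (2019). Theorem 11 gives one that transduction removes. Both theorems use one construction, in which hiding a label forces the adversary to reveal a share of a secret (Shamir, 1979).

Fix a finite field $\mathbb F$, a nonempty index set $I\subseteq\mathbb F\setminus\{0\}$, and functions $\varphi_s:I\to\{0,1\}$ for $s\in\mathbb F$. Fix also a finite set $\mathcal W$ with a decoding map $\sigma:\mathcal W\to\mathbb F$. For $i\in I$, $w\in\mathcal W$, $y\in\{0,1\}$, and $\tau\in\mathbb F$, there are three kinds of instances: *natural instances* $(i,w,y)$, *label views* $(i,\star,y)$, and *share views* $(i,\tau,\star)$. Let

$$\mathcal U(i,w,y)=\{(i,w,y),\ (i,\star,y),\ (i,\sigma(w),\star)\},$$

and let $\mathcal U(z)=\mathcal X$ for every view $z$. The class consists of the following functions, for $s,r\in\mathbb F$:

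$$h_{s,r}(i,w,y)=\varphi_s(i),\qquad h_{s,r}(i,\star,y)=y,\qquad h_{s,r}(i,\tau,\star)=\begin{cases}\varphi_s(i),&\tau=s+ri,\\1-\varphi_s(i),&\text{otherwise.}\end{cases}$$

Each $h_{s,r}$ is non-constant. It is robustly correct exactly on the examples $((i,w,y),y)$ with $y=\varphi_s(i)$ and $\sigma(w)=s+ri$.

**Lemma 12.** *For this class, a transductive learner has risk at most $\sqrt{\frac1m+\frac1{n+1}}$ on every realizable distribution, even when training instances are perturbed. It uses only comparisons, field arithmetic, and evaluations of $\varphi$.*

**Proof.** If the batch contains share views with two distinct indices, the learner solves two linear equations for $s$ and labels the whole batch by $\varphi_s$. Otherwise, it reads the label off each natural instance and each label view. For a share view, it copies the label of a training example with the same index if there is one, and predicts $0$ if not. Perturbing the training instances changes neither their indices nor their labels.

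All mistakes therefore occur at a single index that is absent from the training sample. Let $p_i$ be the mass of index $i$, and let $M_i$ be its number of occurrences in the batch. Under every attack, the number of mistakes is at most $Z=\max_iM_i\,\mathbf 1[i\text{ is absent from }S]$. By independence and (10),

$$\mathbb EZ^2\le\sum_i(mp_i+m^2p_i^2)(1-p_i)^n\le m+\frac{m^2}{n+1}.$$

The risk is at most $\mathbb EZ/m\le\sqrt{\mathbb EZ^2}/m$. ∎

**Proof of Theorem 10.** For $k\ge1$, take $\mathbb F=\mathbb F_{2^k}$, identified with $\{0,1\}^k$. Let $I$ consist of $k$ distinct nonzero elements $\alpha_1,\dots,\alpha_k$, and let $\varphi_s(\alpha_j)$ be the $j$-th bit of $s$. Let $\mathcal W=\mathbb F$ and let $\sigma$ be the identity.

Take the disjoint union of these spaces over $k$, with every view perturbable to the whole union. Extend each concept to the other components by $0$ on natural instances and $1$ on views. A realizable distribution then lives in one component, so Lemma 12 gives the upper bound.

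For the lower bound, fix $k$ and draw $s,r$ independently and uniformly. Let $D$ be uniform on the $k$ examples where $h_{s,r}$ is robustly correct. The adversary replaces each training instance by its label view, and the test instance by its share view $(i,s+ri,\star)$.

The perturbed training sample depends on $(s,r)$ only through the bits of $s$ at the training indices. Since $i\ne0$, the share $s+ri$ is uniform and independent of $s$. So if $i$ is not a training index, $\varphi_s(i)$ is a fair bit independent of everything the learner sees. With $N$ examples, the average risk is at least $\frac12(1-1/k)^N$. Let $k\to\infty$. ∎

**Proof of Theorem 11.** We use two standard consequences of the assumption (Goldreich, 2001, Sections 3.6 and 4.4.1).

- There is a polynomial-time computable family $\varphi_s:\{0,1\}^\lambda\to\{0,1\}$, with $s\in\{0,1\}^\lambda$, that is pseudorandom. For uniform $s$, efficient oracle algorithms distinguish it from a random function with only negligible advantage.
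- There is a polynomial-time non-interactive commitment scheme $\mathrm{Com}$ for $\lambda$-bit strings that is perfectly binding and computationally hiding. A commitment determines its message, and polynomial-size circuits distinguish commitments to any two given messages with only negligible advantage.

Take $\mathbb F=\mathbb F_{2^\lambda}$ and $I=\mathbb F\setminus\{0\}$. Let $\mathcal W$ be the set of all commitments, and let $\sigma(w)$ be the message committed in $w$. The learner of Lemma 12 never evaluates $\sigma$, which proves (i).

For (ii), let $D_{s,r}$ draw $i$ uniformly from $I$, draw $w\leftarrow\mathrm{Com}(s+ri)$, and set $y=\varphi_s(i)$. It outputs $((i,w,y),y)$, so it is realizable by $h_{s,r}$. Let $\mathbb B$ be an efficient learner using $N=\mathrm{poly}(\lambda)$ examples. Draw uniform $s,r$, a sample $S\sim D_{s,r}^N$, and a uniform test index $i$. Say that $\mathbb B$ *succeeds* if $\mathbb B(S)(i,s+ri,\star)=\varphi_s(i)$. Its average robust risk is at least its probability of failure. We modify this experiment in three steps.

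1. Replace the $N$ commitments in $S$, one at a time, by commitments to $0$. By hiding, the success probability changes negligibly.
2. Now $r$ appears only in $s+ri$. Since $i\ne0$, replacing this value by an independent uniform field element changes nothing.
3. Now $s$ is used only through evaluations of $\varphi_s$. Replacing $\varphi_s$ by a random function changes the success probability negligibly.

In the final experiment, the test label is an independent fair bit unless $i$ is a training index. The success probability is then at most $\frac12+N/(2^\lambda-1)$, which proves (ii). ∎

## 5 Discussion

We have shown that, for binary labels, a perturbed batch of $m$ test instances is statistically worth at most $m-1$ additional clean training examples. We close with one consequence and two questions.

**Implications for test-time defenses.** For binary labels, every information-theoretic lower bound on the expected robust risk of randomized inductive learners now applies to transductive defenses, with $n+m-1$ as the sample size. This includes distribution-specific bounds, and defenses that retrain on the batch with secret randomness. With clean training data, any real gain from such a defense must come from the extra data or from computation.

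**Efficient unbatching.** Theorem 11 rules out an efficient reduction for general perturbation sets. Is there one for $\ell_p$ balls, given an oracle that attacks the transductive learner?

**Unlabeled data.** Theorem 7 pays a multiple of the natural error $\epsilon_0$. We do not know whether this term is necessary when the additional examples are unlabeled.

## References

A. N. Bhagoji, D. Cullina, V. Sehwag, and P. Mittal. Lower bounds on cross-entropy loss in the presence of test-time adversaries. *ICML*, 2021.

A. Blum, O. Montasser, G. Shakhnarovich, and H. Zhang. Boosting barely robust learners: A new perspective on adversarial robustness. *NeurIPS*, 2022.

S. Bubeck, Y. T. Lee, E. Price, and I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.

J. Chen, X. Wu, Y. Guo, Y. Liang, and S. Jha. Towards evaluating the robustness of neural networks learned by transduction. *ICLR*, 2022. arXiv:2110.14735.

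C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16(1), 1970.

A. Degwekar, P. Nakkiran, and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.

U. Feige, Y. Mansour, and R. Schapire. Learning and inference in the presence of corrupted inputs. *COLT*, 2015.

O. Goldreich. *Foundations of Cryptography: Basic Tools*. Cambridge University Press, 2001.

S. Goldwasser, A. T. Kalai, Y. T. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020. arXiv:2007.05145.

S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

D. S. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Applied Mathematics*, 6(3), 1983.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1(2), 1991.

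O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

O. Montasser, S. Hanneke, and N. Srebro. Transductive robust learning guarantees. *AISTATS*, 2022a. arXiv:2110.10602.

O. Montasser, S. Hanneke, and N. Srebro. Adversarially robust learning: A generic minimax optimal learner and characterization. *NeurIPS*, 2022b. arXiv:2209.07369.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

N. Palumbo, Y. Guo, X. Wu, J. Chen, Y. Liang, and S. Jha. Two heads are actually better than one: Towards better adversarial robustness via transduction and rejection. *ICML*, 2024. arXiv:2305.17528.

S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Foundations of Physics*, 24(3), 1994.

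L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Madry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.

A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.

## Appendix A. Proof of Corollary 3

We apply the minimax and compression argument of Moran and Yehudayoff (2016) and Montasser et al. (2019) to fractional covers.

Let $N=n+m-1$. For $W\in V^N$, let $c_W=\min\{c,1\}$, where $c$ is the cover that UnBatch computes from $W$. Truncation at $1$ preserves the cover inequality. Draw a sample $Z\sim D^M$ from a realizable $D$. Almost surely, every distribution $P$ on the examples of $Z$ is realizable.

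*Fitting the Sample.* Averaging (6) over $S$ shows that every such $P$ satisfies

$$\mathbb E_{W\sim P^N}\,\mathbb E_{v\sim P}\,c_W(v)\le\tfrac12-\gamma.$$

So for every $P$, some $W\in Z^N$ has $\mathbb E_{v\sim P}\,c_W(v)\le\frac12-\gamma$. By the minimax theorem for finite games, there is a distribution $\mu$ on $Z^N$ with $\mathbb E_{W\sim\mu}\,c_W(v)\le\frac12-\gamma$ for all $v\in Z$.

Draw $W_1,\dots,W_q$ independently from $\mu$, where $q=\lceil\ln(2M)/(2\gamma^2)\rceil$, and let $\bar c=\frac1q\sum_{t=1}^qc_{W_t}$. By Hoeffding's inequality, each $v\in Z$ has

$$\Pr\left[\bar c(v)\ge\tfrac12\right]\le e^{-2\gamma^2q}\le\frac1{2M}.$$

Hence some choice of $W_1,\dots,W_q$ gives $\bar c<\frac12$ on all of $Z$. The learner finds such a choice and outputs $G_{\bar c,1/2}$, cascaded with a fixed label. Since $\bar c$ is a fractional cover, Lemma 6 shows that this predictor is robustly correct on all of $Z$.

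*Generalization.* The predictor is a fixed function of a sequence of $Nq$ examples from $Z$. Fix a sequence of $Nq$ positions and condition on the examples there. If the resulting predictor has robust risk above $\epsilon$, it is robustly correct at all other positions with probability at most $e^{-\epsilon(M-Nq)}$. By a union bound, the learner fails with probability at most $M^{Nq}e^{-\epsilon(M-Nq)}$. This is at most $\delta$ once

$$M\ge Nq+\frac{Nq\ln M+\ln(1/\delta)}{\epsilon}.$$

Since $q=O(\gamma^{-2}\log M)$, the stated sample size suffices. ∎

## Appendix B. The Sample Size Is Optimal

The additional $m-1$ examples are needed even without an adversary.

**Proposition 13.** *Let $n,m\ge1$, $\epsilon>0$, and $\mathcal U(x)=\{x\}$. There is a family of binary distributions on which some transductive learner always has $\mathrm{TR}^{n,m}\le\epsilon$, while every inductive learner with $n+m-2$ examples has worst-case risk at least $\frac12-\epsilon$.*

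**Proof.** Let $k\ge\max\{n+m,\,(n+m)^2/\epsilon\}$, and pick distinct nonzero $\alpha_1,\dots,\alpha_k\in\mathbb F_{2^k}$. For a polynomial $P$ over this field of degree less than $n+m$, let $D_P$ draw $i\in[k]$ uniformly. It outputs the instance $(i,P(\alpha_i))$, labeled by the $i$-th bit of $P(0)$.

If all $n+m$ indices are distinct, a transductive learner interpolates $P$ and makes no mistakes. They fail to be distinct with probability at most $(n+m)^2/k\le\epsilon$.

Now let $P$ be uniformly random. Including the test instance, an inductive learner sees at most $n+m-1$ values of $P$, all at nonzero points. These values are jointly independent of $P(0)$. The training labels reveal only the bits of $P(0)$ at the training indices. At a new index the expected loss is therefore $\frac12$, and the average risk is at least $\frac12\left(1-\frac{n+m}k\right)\ge\frac12-\epsilon$. ∎
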